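# The computational cost of long-term forecasting with incomplete models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kosoy showed that one forecaster can converge to every true member of a countable class of incomplete models, that is, convex sets of probability measures on sequences. The convergence is in a Kantorovich-Rubinstein metric, which fixes a forecast horizon in advance, whereas Bayesian opinions merge in total variation. We show that no algorithm can close this gap. We construct two polynomial-time incomplete models, one of which only says that every third bit is zero, such that any forecaster learning them in total variation computes the halting problem. For the same pair, forecasting at a polynomial horizon is PSPACE-hard, and any superlogarithmic horizon requires superpolynomial time under the exponential time hypothesis. With three models, the bounds hold even if a constant error is tolerated forever. We prove matching upper bounds for effective countable classes of interval models.

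**keywords:** sequence prediction, Knightian uncertainty, merging of opinions, computability, interactive proofs

## 1 Introduction

An incomplete model describes some features of an environment and leaves the others unspecified. Kosoy [1] proposed such models for an observer who is computationally weaker than its environment. She proved that, for any countable class of them, some forecaster converges to each model that the environment satisfies. Her theorem falls short of Bayesian merging of opinions [2] in two respects:

- The forecaster depends on a sequence of metrics, which determines how far ahead it is reliable. A Bayesian forecaster becomes reliable about the entire future.
- No bound is given on the cost of computing the forecast. A Bayesian forecaster for polynomial-time complete models runs in polynomial time.

We show that both shortcomings are unavoidable for algorithms, already for two models, and we determine what each horizon costs. In the table, $h(n)$ is the number of future observations that the forecast at time $n$ must cover. The upper bounds are for countable polynomial-time classes of interval models, in the sense of [3]. The lower bounds are for one fixed pair of such models.

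| Horizon | Sufficient | Necessary |
|---|---|---|
| $O(\log n)$ | polynomial time | |
| $\omega(\log n)$ | time $2^{h}\operatorname{poly}(n+h)$ | superpolynomial time, under ETH |
| $n^{\Theta(1)}$ | polynomial space | solving PSPACE |
| finite, nondecreasing | an algorithm, if $h$ is computably bounded | uncomputability otherwise |
| infinite | the halting problem | the halting problem |

In our construction, the observations repeatedly announce a game and then either accept or decline it. If a winnable game is accepted and played well, the two models agree. If a losing game is accepted, they are likely to contradict each other later. If the game is declined, they disagree at once by a small amount, which we call the *fee*. A convergent forecaster cannot keep paying a fixed fee needlessly, and it cannot keep predicting that losing games will be accepted. We deduce that, after some finite history, its prediction of a single bit tells us which games can be won. This last step adapts the locking sequences of Blum and Blum [4].

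The closest lower bounds concern the testing of forecasters. Fortnow and Vohra [5] designed a test which forces a forecaster to act as the prover in an interactive proof, and we take our use of interactive proofs from them. Hu and Shmaya [6] gave a computable test that no computable strategy can manipulate, and showed that a halting oracle suffices to manipulate any computable test. Our setting has no test that inspects the forecasts. The only requirement is asymptotic closeness to fixed convex sets, each of which is trivial to forecast alone, and we show that this makes the halting problem necessary. For incomplete models themselves, Appel and Kosoy [7] obtained logarithmic error bounds, and Kusum [8] obtained guarantees for Solomonoff induction with a reflective oracle. These are guarantees for one round of observation at a time.

Our upper bounds rest on a dichotomy: either several models have a nearly common forecast, or one can bet so as to discredit one of them. For two precise forecasters this is Jeffreys's law; see Vovk [9]. We use non-overlapping tests as in [10], likelihood ratios against a projection as in [11], and a relative-entropy recursion in the style of [12].

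Section 2 gives the definitions and the three main theorems. Appendix A constructs the hard models, and Appendix B constructs the forecaster. Appendix C derives the main theorems. Appendix D states the results we quote, and Appendix E verifies the examples.

## 2 Results

Observations are bits $x=x_0x_1\ldots$, and $x_{:n}$ denotes the first $n$ of them. We write $z\succeq y$ when the string $z$ extends $y$. For a probability measure $\nu$ on $\{0,1\}^\omega$, $\nu(z)$ is the probability that the sequence begins with $z$. A *forecaster* assigns to each history $y$ of length $n$ a probability measure $F_n(y)$ concentrated on the extensions of $y$.

**Definition 1.** An *interval model* $M$ is given by a nonempty closed interval $I(z)\subseteq[0,1]$ for each string $z$. For $y$ of length $n$, put
$$M_n(y):=\{\nu \mid \nu(y)=1,\ \nu(z1)\in \nu(z)\cdot I(z)\text{ for all }z\succeq y\}.$$
We write $\mu\in M$ when $\mu$ belongs to this set for the empty history. A class $\mathcal H=\{M^1,M^2,\ldots\}$, with repetitions allowed, is *computable* if the endpoints of $I^i(z)$ are rational numbers computable from $(i,z)$. It is *polynomial-time* if this computation takes time polynomial in $i+|z|$.

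The sets $M_n(y)$ are closed and convex, and they contain the conditional measures of the members of $M$. They are therefore regular upper bounds in the sense of [1, Definition 2].

For $T\in\mathbb N$, let $D_T(\mu,\nu)$ be the maximum of $|\mu(E)-\nu(E)|$ over events $E$ determined by the first $T$ bits. Then $D_\infty:=\sup_T D_T$ is the total variation distance. The distance to a set is the infimum of the distances to its members.

**Definition 2.** A *horizon* is a function $h:\mathbb N\to\{1,2,\ldots,\infty\}$. A forecaster $F$ *learns* $\mathcal H$ at horizon $h$ if, for every $M\in\mathcal H$, every $\mu\in M$ and $\mu$-almost every $x$,
$$\lim_{n\to\infty} D_{n+h(n)}\big(F_n(x_{:n}),M_n(x_{:n})\big)=0.$$
It *roughly learns* $\mathcal H$ if, under the same quantifiers, the limit superior is less than $1/12$.

**Example 1.** For finite $h$, let $\rho_n(x,x'):=\min(1,2^{n+h(n)-m})$, where $m$ is the first index at which $x$ and $x'$ differ. For every $s\in\mathbb N$, the Kantorovich-Rubinstein metric of [1] satisfies
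$$\tfrac12 D_{n+h(n)}\le \mathrm d_{\mathrm{KR}}^{\rho_n}\le 2D_{n+h(n)+s}+2^{1-s}.$$
So the conclusion of [1, Theorem 1] for these metrics implies learning at horizon $h$, and follows from learning at horizon $h(n)+\lceil\log_2(n+1)\rceil$.

We use a strong notion of computation for the upper bounds and a weak one for the lower bounds.

**Definition 3.** An algorithm *computes* $F$ if, given $y$ and $z\succeq y$, it outputs $F_{|y|}(y)(z)$ as an exact rational number. It *estimates* $F$ if, given $y$, it outputs the next-bit probability $F_{|y|}(y)(y1)$ to within $1/6$.

**Example 2.** Consider a polynomial-time class which has only one model, or in which every interval is a single point. It is learned at horizon $\infty$ by a forecaster computable in polynomial time.

Fix an integer $d\ge3$. The value $d=3$ serves everywhere except in the remark after Theorem 3. Let $A$ be the model which says that every $d$-th bit is zero: $I(z)=\{0\}$ when $|z|\equiv-1 \pmod d$, and $I(z)=[0,1]$ otherwise. Appendix A defines three more polynomial-time models $B$, $B^0$ and $B^{1/2}$. All four have the form of [1, Example 3]: they prescribe a kernel at a fixed set of times and say nothing at the other times.

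**Definition 4.** A forecaster is *$h$-successful* if, at horizon $h$, it learns $\{A,B\}$ or roughly learns $\{A,B^0,B^{1/2}\}$.

Our first theorem identifies the cost of convergence in total variation.

**Theorem 1.** *For any oracle $X$, the following are equivalent.*

1. *$X$ computes the halting problem.*
2. *Every computable class is learned at horizon $\infty$ by a forecaster computable from $X$.*
3. *Some $\infty$-successful forecaster can be estimated using $X$.*

The second theorem describes how far ahead an algorithm can see without an oracle.

**Theorem 2.**

(a) *If $h$ is bounded by a computable function, then every computable class is learned at horizon $h$ by a computable forecaster.*

(b) *Suppose that an algorithm estimates $F$. There is a computable function $g$ such that, whenever $F$ is $h$-successful, $h(n)\le g(n)$ for all large multiples $n$ of $d$.*

(c) *Suppose that this algorithm uses work space at most $s(n)$ on histories of length $n$, where $\log_2 n\le s(n)\le 2^{\sqrt n}$. Whenever $F$ is $h$-successful, $h(n)\le s(n)^C$ for all large multiples $n$ of $d$. Here $C$ is an absolute constant.*

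By (b), every computable forecaster fails at some computable horizon. The dependence on the metrics in [1] therefore cannot be removed effectively, even if we consider only computable metrics.

The third theorem concerns running time. Call $h$ *efficient* if it is finite, nondecreasing and computable in time polynomial in $n+h(n)$. The hypotheses ETH and SETH are recalled in Appendix D.

**Theorem 3.**

(a) *If $h$ is efficient, then every polynomial-time class is learned at horizon $h$ by a forecaster for which $F_n(y)(z)$ is computable in time $2^{h(n)}(|z|+h(n))^{O(1)}$ and space $(|z|+h(n))^{O(1)}$.*

(b) *If $h(n)\ge n^\alpha$ for some $\alpha>0$, then estimating any $h$-successful forecaster is PSPACE-hard.*

(c) *If $h(n)/\log n\to\infty$, then no $h$-successful forecaster can be estimated in polynomial time, unless ETH fails.*

(d) *Let $h$ be efficient, with $h(n)/\log n\to\infty$, $h(n)=n^{o(1)}$, and $h(n+1)\le h(n)+1$ for large $n$. If $0\le c<1-2/d$, then no $h$-successful forecaster can be estimated in time $2^{ch(n)}n^{O(1)}$, unless SETH fails.*

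Since $d$ is arbitrary, under SETH the base $2$ in (a) cannot be lowered, even for pairs of models. By (a) and (b), every polynomial-time class has a polynomial-time forecaster at horizon $n+1$ if and only if $\mathrm P=\mathrm{PSPACE}$.

The lower bounds apply to the general setting of [1], of which ours is a special case. The upper bounds are proved only for interval models.

## A Appendix: Forecasters as Oracles

This appendix defines the hard models and shows that a successful forecaster decides which games can be won.

Fix a universal machine $U$ with polynomial simulation overhead. We use a programming system in which hard-wiring a string $v$ into a program adds $O(|v|)$ bits and can be done in linear space.

**Definition A.1.** A *game* is a pair $G=(R,\ell)$, where $R$ is a program, called the referee, and $\ell\in\mathbb N$. In each of $\ell$ rounds, a prover chooses $d-2$ bits and then a fair coin is tossed in public. The resulting transcript is *refuted by time $t$* if $U$, running $R$ on it, halts within $t$ steps.

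- $G$ is *winnable* if the prover has a strategy under which no possible transcript is ever refuted.
- $G$ is *lost by time $t$* if, under every strategy, the transcript is refuted by time $t$ with probability at least $1/2$.
- $G$ is *lost within the horizon at $n$* if $h(n)\ge(\ell+1)d$ and $G$ is lost by some finite time $t\le n+h(n)-d$.

Divide the observation sequence into *rounds* of $d$ bits. In each round, the first $d-2$ bits are *free*, the next is the *coin bit*, and the last is the *check bit*. We parse the rounds into consecutive *episodes*, each of which has the following parts.

1. *Padding.* This is any number of rounds whose first bit is $0$.
2. *Header.* The first bits of these rounds spell a self-delimiting code word, beginning with $1$, for a label $k\ge1$ and a game $(R,\ell)$. The label is in unary, $\ell$ is in binary, and the code has linear overhead.
3. *Decision round.* Its first bit is $1$ if the game is *accepted* and $0$ if it is *declined*.
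4. *Play*, present only if the game is accepted. It consists of $\ell$ rounds, whose free bits and coin bits form the transcript.

If no valid header is ever completed, the episode continues forever without a decision.

**Definition A.2.** Given a fee function $\phi:\{1,2,\ldots\}\to[0,1/2]$, the model $B^\phi$ leaves the free bits unconstrained. It says that a coin bit is fair during a play and is $0$ otherwise. It says that the check bit at position $t$ equals $1$ with probability

- $1$, if $x_{:t}$ contains a complete transcript of an accepted game which is refuted by time $t$;
- otherwise $\phi(k)$, if the current round declines a game with label $k$;
- otherwise $0$.

The model $B$ has $\phi(k)=2^{-k}$. The models $B^0$ and $B^{1/2}$ have constant fees $0$ and $1/2$.

These three models are polynomial-time, since it suffices to parse the history and run at most $t$ referees for $t$ steps each.

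Let $y$ consist of complete episodes, and let $n$ be a multiple of $d$. Define $\sigma(y,k,G,n)$ to be the history of length $n$ that extends $y$ by padding and then the header for $(k,G)$, with all other new bits equal to $0$. It is defined whenever the header fits. The bit that follows it is the decision bit.

The following theorem assumes nothing about the computability of $F$.

**Theorem A.1.** *Let $F$ be $h$-successful. There are a history $y_0$ consisting of complete episodes and a label $k_0$ with the following property. Whenever $\sigma=\sigma(y_0,k_0,G,n)$ is defined, the number $\theta=F_n(\sigma)(\sigma1)$ satisfies:*

(i) *if $G$ is winnable and $h(n)\ge d$, then $\theta>2/3$;*

(ii) *if $G$ is lost within the horizon at $n$, then $\theta<1/3$.*

We first bound the error caused by each decision. For a history $z$ of length $n$, put
$$\Delta^\phi(z):=D_{n+h(n)}\big(F_n(z),A_n(z)\big)+D_{n+h(n)}\big(F_n(z),B^\phi_n(z)\big).$$

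**Lemma A.1.** *Let $\sigma=\sigma(y,k,G,n)$ and $\theta=F_n(\sigma)(\sigma1)$. If $h(n)\ge d$, then $\Delta^\phi(\sigma)\ge\phi(k)(1-\theta)$. If $G$ is lost within the horizon at $n$, then $\Delta^\phi(\sigma)\ge\theta/2$.*

*Proof.* Put $T=n+h(n)$. For each claim we find an event $E_0$, a check position $t$ with $n<t<T$, and $c\in[0,1]$, such that $E_1:=E_0\cap\{x_t=1\}$ satisfies
$$\beta(E_1)\ge c\,\beta(E_0)\quad\text{for all }\beta\in B_n^\phi(\sigma).\tag{1}$$

For the first claim, take $E_0=\{x_n=0\}$, $t=n+d-1$ and $c=\phi(k)$. On $E_0$, the prescribed probability of $x_t=1$ is $\phi(k)$ or $1$, which gives (1).

For the second claim, take $E_0=\{x_n=1\}$ and $c=1/2$. If $T$ is finite, let $t$ be the last check position before $T$; otherwise let $t$ be a sufficiently late check position. Then the transcript is complete in $x_{:t}$, and $G$ is lost by time $t$. Under $\beta$, each coin of the play is fair given the entire past. By backward induction over the rounds, the probability of escaping refutation given $E_0$ is at most that of the best prover strategy. So, given $E_0$, the transcript is refuted by time $t$ with probability at least $1/2$. Refutation forces $x_t=1$, which gives (1).

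Now let $\nu=F_n(\sigma)$, $\alpha\in A_n(\sigma)$ and $\beta\in B_n^\phi(\sigma)$. The function $c\mathbf 1_{E_0}-\mathbf 1_{E_1}$ takes values in an interval of length $1$, and its $\beta$-expectation is at most $0$. Therefore
$$c\,\nu(E_0)-\nu(E_1)\le D_T(\nu,\beta).$$
Since $\alpha(E_1)=0$, we also have $\nu(E_1)\le D_T(\nu,\alpha)$. Add the two inequalities and take the infimum over $\alpha$ and $\beta$. ∎

*Proof of Theorem A.1.* Call a history *clean* if it consists of complete episodes and none of its transcripts is ever refuted. Suppose that no clean history and label have the stated property. We construct an environment $\mu$, starting from the empty history.

At a clean history $y$, let $k$ be one more than the number of games declined so far. Choose $(G,n)$ for which (i) or (ii) fails at $(y,k)$, and extend $y$ deterministically to $\sigma=\sigma(y,k,G,n)$.

- If (i) fails, accept the game and play a winning strategy against fair coins.
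- If (ii) fails, decline the game.

All other bits, including all check bits, are $0$. The episode ends at a clean history, so the construction continues through infinitely many episodes. By Lemma A.1, for every fee function $\phi$,
$$\Delta^\phi(\sigma)\ge\phi(k)/3\ \text{ before each acceptance},\qquad \Delta^\phi(\sigma)\ge1/6\ \text{ before each decline}.\tag{2}$$

We have $\mu\in A$, and also $\mu\in B^0$ because no transcript is ever refuted. Define $\mu^\phi\in B^\phi$ as follows. At coin and check bits it follows Definition A.2. At free bits it makes the same choice as $\mu$ if the history has positive $\mu$-probability, and outputs $0$ otherwise. Along histories of positive $\mu$-probability, the kernels of $\mu$ and $\mu^\phi$ differ only at the check bits of declining rounds. The $k$-th decline has label $k$. Hence a history $z$ with at most $m$ declines satisfies
$$\mu^\phi(z)\ge\mu(z)\prod_{k=1}^m(1-\phi(k)).\tag{3}$$

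Suppose first that $F$ learns $\{A,B\}$, and take $\phi(k)=2^{-k}$. The products in (3) are bounded away from zero, so $\mu\ll\mu^\phi$. The guarantees for $\mu\in A$ and $\mu^\phi\in B$ then give $\Delta^\phi(x_{:n})\to0$ for $\mu$-almost every $x$. On a sequence with infinitely many declines, this contradicts the second inequality of (2). On a sequence with finitely many declines, the label is eventually constant, and it contradicts the first.

Suppose instead that $F$ roughly learns $\{A,B^0,B^{1/2}\}$. Since $\mu$ belongs to $A$ and $B^0$, we have $\limsup_n\Delta^0(x_{:n})<1/6$ almost surely. By (2), there are almost surely finitely many declines. By (3), the restriction of $\mu$ to the event of at most $m$ declines is bounded by $2^m\mu^{1/2}$. It follows that $\mu\ll\mu^{1/2}$, and so $\limsup_n\Delta^{1/2}(x_{:n})<1/6$ almost surely. By (2), there are also finitely many acceptances. This is impossible, since there are infinitely many episodes. ∎

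## B Appendix: Plans and Tests

All of our upper bounds come from one construction.

**Theorem B.1.** *Let $\mathcal H$ be a computable class. It is learned at horizon $\infty$ by a forecaster computable from the halting problem, and at each finite computable horizon by a computable forecaster. If $\mathcal H$ is polynomial-time and $h$ is efficient, the latter forecaster obeys the bounds of Theorem 3(a).*

We will define the largest factor by which the product of the capitals in simultaneous bets against several models can be guaranteed to grow. When this factor is large, we place the bets. When it is close to $1$, we obtain a forecast close to all the models.

Put $\delta_t=(t+2)^{-3}$, and let $Q_t$ be the set of multiples of $\delta_t^2$ in $[\delta_t,1-\delta_t]$. This set contains both endpoints. For $q\in[0,1]$, write $q[1]=q$ and $q[0]=1-q$.

For a string $z$ of length $t$ and $q\in[\delta_t,1-\delta_t]$, let $p_z^i(q)$ be the point nearest to $q$ in the closed $\delta_t$-neighborhood of $I^i(z)$. That neighborhood meets $[\delta_t,1-\delta_t]$, so $p_z^i(q)\in[\delta_t,1-\delta_t]$. Define the payoff of a bet against $M^i$ by
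$$e_z^i(q,b):=\frac{q[b]}{p_z^i(q)[b]}>0.$$
Writing $p=p_z^i(q)$, we have for every $a\in I^i(z)$
$$\sum_b a[b]\,e_z^i(q,b)=1+\frac{(a-p)(q-p)}{p(1-p)}\le1,\tag{4}$$
because $p$ is the projection of $q$ onto an interval containing $a$.

Given a finite set of indices $S$ and a finite deadline $T$, define $W=W_T^S$ by backward induction. For $|z|=T$ put $W(z)=1$. For $|z|<T$ put
$$V_z(q,b):=W(zb)\prod_{i\in S}e_z^i(q,b),\qquad W(z):=\max_{q\in Q_{|z|}}\ \min_{b\in\{0,1\}}V_z(q,b).\tag{5}$$

A *move* at time $t$ is a pair $(q,r)$ equal to $(\delta_t,0)$, to $(1-\delta_t,1)$, or to $(q,q)$ with $q\in Q_t$. We write $\operatorname{kl}(r\|p)$ for the relative entropy of two Bernoulli distributions.

**Lemma B.1.** *For every $z$ of length $t<T$, there is a move $(q,r)$ such that*
$$\sum_{i\in S}\operatorname{kl}\big(r\,\|\,p_z^i(q)\big)+\sum_b r[b]\ln W(zb)\le\ln W(z)+2|S|\delta_t.\tag{6}$$

*Proof.* Write $\delta=\delta_t$ and $\Phi(q)=\ln V_z(q,1)-\ln V_z(q,0)$. Each function $\ln e_z^i(q,b)$ is continuous in $q$, and is piecewise either $0$ or $\ln q[b]$ plus a constant. It is therefore $1/\delta$-Lipschitz. So $\Phi$ changes by at most $2|S|\delta$ between adjacent points of $Q_t$.

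If $\Phi(\delta)\ge0$, choose $(\delta,0)$. Then $V_z(\delta,0)\le W(z)$, and the left side of (6) equals $\ln V_z(\delta,0)-|S|\ln(1-\delta)$. This suffices, since $-\ln(1-\delta)\le2\delta$.

If $\Phi<0$ throughout $Q_t$, choose $(1-\delta,1)$ and argue symmetrically.

Otherwise, choose $(q,q)$, where $q$ is the first point of $Q_t$ with $\Phi(q)\ge0$. Then $\Phi(q)\le2|S|\delta$. The left side of (6) equals $\sum_bq[b]\ln V_z(q,b)$, which is at most $\min_b\ln V_z(q,b)+2|S|\delta$. ∎

A *plan* at a history $y$ of length $n$ assigns a move $(q_z,r_z)$ to every $z\succeq y$. It defines measures $\nu$ and $\nu^i$ on the extensions of $y$, whose next-bit probabilities at $z$ are $r_z$ and $p_z^i(q_z)$ respectively. Moving each $p_z^i(q_z)$ into $I^i(z)$ and coupling step by step gives
$$D_\infty\big(\nu^i,M_n^i(y)\big)\le\sum_{t\ge n}\delta_t\le\frac1{2(n+1)^2}.\tag{7}$$

**Lemma B.2.** *Let $j\ge1$, $|S|\le j\le n=|y|<T$, and $W_T^S(y)\le1+1/j$. Any plan that uses the moves of Lemma B.1 before time $T$ satisfies*
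$$D_T(\nu,\nu^i)^2\le1/j\quad\text{for all }i\in S.\tag{8}$$

*Proof.* Multiply (6) by $\nu(z)$ and sum over all $z\succeq y$ with $|z|<T$. The terms $\ln W$ telescope. Let $\mathrm{KL}_T$ denote relative entropy on the first $T$ bits. The chain rule gives
$$\sum_{i\in S}\mathrm{KL}_T(\nu\|\nu^i)\le\ln W(y)+2n\sum_{t\ge n}\delta_t\le\frac1j+\frac1{n+1}\le\frac2j.$$
Each summand is nonnegative, so Pinsker's inequality gives (8). ∎

**Corollary B.1.** *Let $j\ge1$, $|S|\le j\le n=|y|$, and $W_T^S(y)\le1+1/j$ for every $T>n$. A plan satisfying (8) with $T=\infty$ is computable from the halting problem, uniformly in $(S,j,y)$.*

*Proof.* For finite $T$, condition (8) compares rational numbers that depend only on the moves before time $T$. It implies the same condition for every earlier deadline. The partial plans satisfying it thus form a computable tree with computably bounded branching. By Lemma B.2 the tree is infinite. The halting oracle decides whether a node has descendants at every depth, and so computes the leftmost infinite path. ∎

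*Proof of Theorem B.1.* For each $j\ge1$ we run a process, called *level $j$*. It starts at time $j$ with $S=\{1,\ldots,j\}$ and with capitals $K_i=1$ for $i\in S$. At each time $n\ge j$ when no test is in progress, it does the following.

1. It permanently removes from $S$ every $i$ with $K_i>j^2$.
2. It looks for a deadline $T$ with $W_T^S(x_{:n})>1+1/j$. For finite $h$, it tries only $T=n+h(n)$. For $h=\infty$, it takes the least such $T>n$, using the oracle to decide whether one exists.
3. If there is no such deadline, the level is *quiet* at time $n$. Otherwise it runs a test during the times $t=n,\ldots,T-1$. At each of them, it takes the least maximizer $q$ in (5) at $x_{:t}$, and then multiplies each $K_i$, $i\in S$, by $e^i_{x_{:t}}(q,x_t)$.

By (5), a completed test multiplies $\prod_{i\in S}K_i$ by at least $W_T^S(x_{:n})>1+1/j$. The set $S$ changes only finitely often. After its last change, this product is positive and is at most $j^{2j}$ at the start of every test. Hence, on every sequence, each level runs finitely many tests and is eventually always quiet.

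At time $n$, let $j(n)\le n$ be the highest quiet level. The forecast is the measure $\nu$ of the plan given for that level by Lemma B.2 or Corollary B.1. For finite $h$, the plan uses the moves $(\delta_t,0)$ from the deadline onward. If no level is quiet, the forecast is that all future bits are $0$. The previous paragraph shows that $j(n)\to\infty$.

Let $\mu\in M^i$. By (4), the capital $K_i$ at any level $j\ge i$ is a nonnegative $\mu$-supermartingale starting at $1$. By Ville's inequality, level $j$ removes $i$ with probability at most $j^{-2}$. By the Borel-Cantelli lemma, almost surely only finitely many levels remove $i$. So, almost surely, (7) and (8) give for all large $n$
$$D_{n+h(n)}\big(F_n(x_{:n}),M_n^i(x_{:n})\big)\le j(n)^{-1/2}+\frac1{2(n+1)^2},$$
which tends to $0$.

Every step is effective, and the oracle is used only when $h=\infty$.

It remains to count resources when $\mathcal H$ is polynomial-time and $h$ is efficient. To compute $F_n(y)(z)$, replay the first $n$ levels along $y$, and then find the moves along $z$. This takes $O(n^2+h(n))$ evaluations of (5), each on a binary tree of depth at most $h(n)$. Every value of $W$ is a product of at most $nh(n)$ payoffs, and every capital is a product of at most $n$ payoffs. All these numbers are therefore rationals of polynomial bit length. Since $|Q_t|\le(t+2)^6$, the work at each node is polynomial. This includes choosing the move in Lemma B.1, which only requires comparing $V_z(q,1)$ with $V_z(q,0)$. Depth-first evaluation gives the stated time and space. ∎

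## C Appendix: Proofs of the Main Theorems

Throughout this appendix, $y_0$ and $k_0$ are given by Theorem A.1. They are finite objects and can be hard-wired into a reduction. To *query $G$ at $n$* means to estimate $F$ on $\sigma(y_0,k_0,G,n)$. The answer exceeds $1/2$ if $G$ is winnable and $h(n)\ge d$. It is below $1/2$ if $G$ is lost within the horizon at $n$.

We first express polynomial-space computations as games.

**Lemma C.1.** *For each $L\in\mathrm{PSPACE}$, there are a polynomial $P$ and a polynomial-time map $v\mapsto G_v$ with the following properties. The game $G_v$ has $P(|v|)$ rounds. It is winnable if $v\in L$, and is lost by time $P(|v|)$ otherwise. Its referee is a fixed program with $v$ hard-wired.*

*Proof.* Take the protocol of Theorem D.1 and spend one round on each of its bits. A prover's bit is read from the first free bit of its round, and a verifier's bit from the coin. All other bits are ignored, and they give the prover no advantage. The referee halts if the verifier rejects, and loops otherwise. Take $P$ to bound both the length of the protocol and the time $U$ needs to reach the verdict. ∎

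*Proof of Theorem 1.* Theorem B.1 shows that 1 implies 2, and 2 clearly implies 3. Assume 3. Given a program, form the game with $\ell=0$ whose referee runs that program. If the program never halts, the game is winnable. If it halts, the game is lost within the infinite horizon at every $n$. One query therefore decides whether the program halts. ∎

*Proof of Theorem 2.* Part (a) follows from Theorem B.1, since $D_T$ is nondecreasing in $T$.

For (b), the recursion theorem provides referees $R_{y,k,n}$, obtained by hard-wiring $(y,k,n)$ into one program, which behave as follows. The referee forms $\sigma(y,k,(R_{y,k,n},0),n)$, runs the estimating algorithm on it, and halts if and only if the answer is at least $1/2$. It loops if this history is undefined.

The estimating algorithm is total, so we can decide which of these referees halt. Let $g(n)$ be $d$ plus the largest halting time on $U$ among those with $|y|,k\le n$, where an empty maximum is $0$. This function is computable and does not depend on $h$.

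Let $n$ be a large multiple of $d$ with $h(n)\ge d$. The game $(R_{y_0,k_0,n},0)$ has a header of length $O(\log n)$, which fits. If the referee did not halt, the game would be winnable, the answer would exceed $1/2$, and the referee would halt. So it halts, and the answer is at least $1/2$. The game is therefore not lost within the horizon at $n$. This means that its halting time exceeds $n+h(n)-d$, and so $h(n)\le g(n)$. The case $h(n)<d$ is trivial.

For (c), apply Lemma C.1 to the PSPACE language
$$\{(\pi,n,1^u)\mid\text{the program }\pi\text{ accepts }(n,u)\text{ within space }u\},$$
where $n$ and the second input $u$ are written in binary. We let the referee rebuild $1^u$ from the binary form of $u$, enlarging $P$ if necessary. The resulting game $G(\pi,n,u)$ has a description of length $O(|\pi|+\log n+\log u)$.

By the recursion theorem, there is a program $\pi$ which, on input $(n,u)$, queries $G(\pi,n,u)$ at $n$ and accepts if and only if the answer is below $1/2$. It stores only the header and generates the bits of the queried history on demand.

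Take $u=\lceil s(n)\rceil^2$, with $n$ a large multiple of $d$ and $h(n)\ge d$. The header has length $O(\sqrt n)$, so it fits, and $\pi$ uses space $O(s(n))\le u$. If $\pi$ accepted, the game would be winnable and the answer would exceed $1/2$, a contradiction. So $\pi$ rejects, and the answer is at least $1/2$.

The instance has length $O(u)$. The game thus has $u^{O(1)}$ rounds and is lost by time $u^{O(1)}$, with absolute exponents. Since it is not lost within the horizon at $n$, we get $h(n)\le d\,u^{O(1)}\le s(n)^C$ for large $n$. ∎

*Proof of Theorem 3.* Part (a) is contained in Theorem B.1.

For (b), let $L\in\mathrm{PSPACE}$. Given $v$, choose a multiple $n$ of $d$, polynomial in $|v|$, such that the header of $G_v$ fits, $n\ge P(|v|)$, and $n^\alpha\ge(P(|v|)+1)d$. Querying $G_v$ at $n$ decides whether $v\in L$.

For (c) and (d), let $\psi$ be a CNF formula of fixed width, with $m$ variables and no repeated clauses. Let $G_\psi$ have $\ell=\lceil m/(d-2)\rceil$ rounds. Its referee halts if and only if the first $m$ free bits falsify $\psi$. The game is winnable if $\psi$ is satisfiable, and is lost by time $m^{O(1)}$ otherwise. So a query at $n$ decides satisfiability, provided that $h(n)\ge(\ell+1)d$ and $n$ exceeds a fixed polynomial in $m$.

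In (c), fix a rational $\eta>0$ and take $n=d\,2^{\lceil\eta m\rceil}$. Both conditions hold for large $m$. A polynomial-time estimator would decide 3-SAT in time $2^{O(\eta m)}$, with an implied constant independent of $\eta$. Since $\eta$ is arbitrary, this contradicts ETH.

In (d), take the least multiple $n$ of $d$ with $h(n)\ge(\ell+1)d$. Since $h(n)=n^{o(1)}$, this $n$ eventually exceeds every fixed polynomial in $m$. By minimality,
$$h(n)\le(\ell+2)d=\frac{d}{d-2}\,m+O(1).$$
Also $\log n=o(h(n))=o(m)$. Finding $n$ and making the query therefore takes time $2^{cdm/(d-2)+o(m)}$. The constant $cd/(d-2)$ is less than $1$ and does not depend on the width. This contradicts SETH. ∎

## D Appendix: Quoted Theorems and Hypotheses

The following form of $\mathrm{IP}=\mathrm{PSPACE}$ is due to Shamir [13]; see also [14, Chapter 8].

**Theorem D.1.** *Every $L\in\mathrm{PSPACE}$ has an interactive protocol of polynomial length in which the verifier sends only fair random bits, and its verdict is a polynomial-time function of the input and the transcript. For inputs in $L$, some prover is accepted with probability $1$. For other inputs, every prover is accepted with probability at most $1/2$.*

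The next theorem is due to Blackwell and Dubins [2]. We need it only for Example 2.

**Theorem D.2.** *If $\mu\ll\xi$ are probability measures on $\{0,1\}^\omega$, then $D_\infty(\mu(\cdot\mid x_{:n}),\xi(\cdot\mid x_{:n}))\to0$ for $\mu$-almost every $x$.*

We also use three textbook results.

- *Ville's inequality.* A nonnegative supermartingale starting at $1$ ever exceeds $a$ with probability at most $1/a$.
- *Pinsker's inequality.* We have $2D_T(\mu,\nu)^2\le\mathrm{KL}_T(\mu\|\nu)$.
- *Kleene's recursion theorem.* For every program with inputs $(\pi,v)$, there is a program $\pi_0$ which, on input $v$, writes down its own code and runs the given program on $(\pi_0,v)$.

The two hypotheses originate in [15]. The *exponential time hypothesis* (ETH) states that, for some $\eta>0$, 3-SAT on $m$ variables cannot be decided in time $O(2^{\eta m})$. The *strong exponential time hypothesis* (SETH) states that, for every $c<1$, there is a width $w$ such that $w$-SAT cannot be decided in time $O(2^{cm})$. They are used only in Theorem 3(c,d).

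## E Appendix: Verification of the Examples

*Proof of Example 1.* In [1], $\mathrm d_{\mathrm{KR}}^{\rho_n}(\mu,\nu)$ is the supremum of $\mathrm E_\mu f-\mathrm E_\nu f$ over functions whose supremum norm and Lipschitz constant sum to at most $1$. Half the indicator of an event determined by the first $n+h(n)$ bits is such a function, which gives the lower bound. Conversely, any such function is uniformly within $2^{-s}$ of a $[-1,1]$-valued function of the first $n+h(n)+s$ bits. This gives the upper bound. ∎

*Proof of Example 2.* For a single model, use the left endpoint of $I(z)$ as the next-bit probability at every $z\succeq y$. The forecast then belongs to $M_n(y)$.

If every interval is a point, each $M^i$ consists of one measure $\mu^i$. Let $\tilde\mu^i$ produce $i$ fair bits and then follow the kernel of $M^i$. Put $\xi=\sum_{i\ge1}2^{-i}\tilde\mu^i$. This measure has full support, and $\mu^i\le4^i\xi$. By Theorem D.2, its conditional measures learn the class at horizon $\infty$. Finally, $\tilde\mu^i(z)=2^{-|z|}$ for all $i\ge|z|$, so $\xi(z)$ is an exact rational number computable in polynomial time. ∎
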